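# Stationary Primphormers: Graph Transformers That Are Exactly Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Primphormer is a linear-time graph Transformer supported by two guarantees. It is a universal approximator, and at the Karush-Kuhn-Tucker (KKT) points of a primal objective its heads have a dual representation as self-attention. However, the KKT conditions concern one input, whereas the weights are shared by all inputs. We determine what the model computes when these conditions hold throughout a product domain. Without positional encodings and with at least three nodes, no information passes between nodes, at any width or depth. With positional encodings and binary features, the model is exactly a parallel decision tree, in which a layer is a round and a head of width $s$ reads $s+1$ nodes. Computing the OR of $N$ bits then requires total width $\lceil N/2\rceil$, which restores quadratic cost. In contrast, the training penalty intended to enforce the KKT conditions can vanish identically without loss of universality. We also bound the interaction between nodes in one head by the cube root of its KKT residual, and show that this exponent is optimal.

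## 1. Introduction

Graph Transformers let every node exchange information with every other node, at a cost quadratic in the number of nodes. Kernel machines avoid a similar cost by working with primal variables. Building on a variational principle of Suykens (2016), Chen et al. (2023) brought this idea to attention on sequences, and He et al. (2025) developed it for graphs under the name Primphormer.

A Primphormer head comes with an objective $J$. At a KKT point of $J$, its output is an attention sum whose values solve a singular-vector system for the attention matrix. Since $J=0$ at such points, training penalizes $J^2$ in order to reach them. He et al. also prove that the architecture is a universal approximator, by a construction that does not impose the KKT conditions.

A kernel machine chooses new primal weights for each data set. A Primphormer treats each input as a data set but keeps the same weights for all of them. This raises a question: *what can a Primphormer compute if it reaches its KKT points on every input?*

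**Our contributions.** We show that the KKT conditions force different nodes to write into mutually orthogonal subspaces of the virtual node, with at most one exceptional pair. This yields an exact characterization by parallel decision trees, for every choice of depth, heads and widths. It follows that duality on all inputs is incompatible with permutation-equivariant universality. With positional encodings, it makes simple global tasks quadratically expensive. We then prove that $J\equiv0$ has neither consequence, and give a sharp bound for approximate KKT points.

## 2. Methods

**Notations.** The matrix $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ holds the node embeddings, and $\mathbf 1$ is an all-ones vector. A *box* is a product $\Omega=\Omega_1\times\dots\times\Omega_N$ of nonempty sets. A function on a box is *additive* if it is a sum of functions of one coordinate each. For $\chi:\{0,1\}^N\to\{0,1\}$, the decision tree complexity $D(\chi)$ is the least worst-case number of adaptively chosen bits that must be read to determine $\chi$.

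### 2.1. Primphormer

Following equation (2.5) of He et al. (2025), a head of *width* $s$ computes

$$
f_X=F+BX\mathbf 1_N\mathbf 1_{N_s}^\top,\qquad e_i=f_XW_e\phi_q(x_i),\qquad r_i=f_XW_r\phi_k(x_i). \tag{2.1}
$$

Here $F\in\mathbb R^{s\times N_s}$, $B\in\mathbb R^{s\times d}$, $W_e,W_r\in\mathbb R^{N_s\times p}$ and $\phi_q,\phi_k:\mathbb R^d\to\mathbb R^p$. The matrix $f_X$ is the virtual node. A layer has one or more heads, each with its own parameters, and updates

$$
x_i\leftarrow \mathrm{FFN}\Big(x_i+\sum_{\text{heads}}W_c[e_i;r_i]\Big).
$$

The initial embedding of node $i$ is a function of a variable feature $z_i\in\Omega_i$ and a fixed positional encoding (PE). The output consists of the final node embeddings. The *total width* is the sum of $s$ over all heads of all layers.

Our lower bounds allow arbitrary feature maps, arbitrary node-wise maps in place of FFN, and arbitrary $d,p,N_s$. The constructions for Section 3 use only ReLU networks and the cosine features $\phi(x)=Wx/\|Wx\|$ of He et al.

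### 2.2. Stationarity

Each head has a positive diagonal parameter matrix $\Lambda$ and the objective

$$
J=\tfrac12\sum_i e_i^\top\Lambda e_i+\tfrac12\sum_i r_i^\top\Lambda r_i-\mathrm{Tr}(W_e^\top W_r).
$$

Under the constraints (2.1), the KKT conditions give multipliers $h_{e_i}=\Lambda e_i$ and $h_{r_i}=\Lambda r_i$ satisfying

$$
W_r=\sum_i f_X^\top h_{e_i}\phi_q(x_i)^\top,\qquad W_e=\sum_i f_X^\top h_{r_i}\phi_k(x_i)^\top .
$$

These are conditions (C2) of He et al., the hypothesis of their duality theorem. Put $M=f_X^\top\Lambda f_X$ and $C_q=\sum_i\phi_q(x_i)\phi_q(x_i)^\top$, and define $C_k$ likewise. The conditions become

$$
W_r=MW_eC_q,\qquad W_e=MW_rC_k. \tag{2.2}
$$

**Definition 2.1** (Stationarity). *A head is stationary at $X$ if (2.2) holds. A Primphormer is stationary on $\Omega$ if, for every $z\in\Omega$, every head is stationary at the matrix it receives.*

Call a head *active* if $\mathbf 1^\top W_e\neq0$ or $\mathbf 1^\top W_r\ne0$. In an inactive head, $f_XW_e$ and $f_XW_r$ do not depend on $X$. Active heads obey the following constraint.

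**Lemma 2.2** (Orthogonality). *Let $X(z)$ be defined on a box, with each column depending on at most one coordinate of $z$. Write $\Lambda^{1/2}BX(z)\mathbf 1=\sum_jb_j(z_j)$, and let*

$$
V_j=\mathrm{span}\{b_j(a)-b_j(a'):a,a'\in\Omega_j\}\subseteq\mathbb R^s .
$$

*If the head is active and stationary at every $X(z)$, then $V_i\perp V_j$ for all pairs $\{i,j\}$ of distinct indices, with at most one exception. In particular, at most $s+1$ of these spaces are nonzero.*

## 3. Theoretical Results

We state the results here and prove them in Appendix A.

### 3.1. Universal approximation

Interchangeable nodes write into the same subspace. If there are three of them, Lemma 2.2 makes this subspace orthogonal to itself.

**Theorem 3.1.** *Let a Primphormer be stationary on a box. Suppose that three nodes have the same PE and the same feature set. Then the feature of each of them has no effect on the output at any other node. In particular, for $N\ge3$, a Primphormer without PE that is stationary on $\mathcal X^N$ has the form*

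$$
[z_1,\dots,z_N]\mapsto[\psi(z_1),\dots,\psi(z_N)].
$$

Such a model cannot approximate even the mean of its inputs. The first statement is local: the three features may range over two nearby values while all other features stay fixed.

The condition $J=0$, which is what the training penalty measures, behaves very differently.

**Theorem 3.2.** *There are Primphormers with $J=0$ for every head on every input that do the following.*

1. *Without PE, two layers uniformly approximate any continuous permutation-equivariant map on $\mathcal X^N$, for any compact subset $\mathcal X$ of a Euclidean space.*
2. *With PE, a single head of width one computes any given map on $\{0,1\}^N$. No PE is needed to output a symmetric function at every node.*

### 3.2. Expressivity

With distinct PEs, stationary heads can communicate. We now determine exactly how much.

**Definition 3.3** (Parallel decision tree). *A $(c_1,\dots,c_L)$-tree reads $z$ in $L$ rounds. In round $l$ it reads at most $c_l$ coordinates, chosen according to the earlier answers. It computes a map $g=[g_1,\dots,g_N]$ if each $g_i(z)$ is determined by the answers together with $z_i$.*

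**Theorem 3.4.** *Fix the layers, heads and widths of a Primphormer, and let*

$$
c_l=\sum_{\text{heads of layer }l}(s+1).
$$

1. *If the Primphormer is stationary on a box, its output is computed by a $(c_1,\dots,c_L)$-tree.*
2. *Conversely, let $N\ge3$. Every map on $\{0,1\}^N$ computed by a $(c_1,\dots,c_L)$-tree is the output of a stationary Primphormer with these layers, heads and widths, and with distinct PEs.*

**Corollary 3.5.** *Let $N\ge3$, and let $w(\chi)$ be the least total width of a stationary Primphormer that outputs $\chi(z)$ at every node with error less than $1/2$. Then*

$$
\lceil D(\chi)/2\rceil\le w(\chi)\le\min\{D(\chi),\lceil N/2\rceil\}.
$$

Each head produces $2Ns$ score entries. Thus, whenever $D(\chi)=\Omega(N)$, a stationary Primphormer for $\chi$ produces $\Omega(N^2)$ entries, the size of a full attention matrix.

He et al. also combine their heads with message passing in the GPS architecture (Rampášek et al., 2022). To cover it, let a layer update node $i$ by any function of its scores and of the current and earlier embeddings of $i$ and its neighbors. At bounded depth and degree, the cost remains quadratic.

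**Theorem 3.6.** *Fix a graph with maximum degree at most $\Delta$, where $\Delta\ge2$ and $N>\Delta^{2L+1}$. An $L$-layer GPS Primphormer that is stationary on $\{0,1\}^N$ and outputs the OR of the features at every node has total width at least $N/(2\Delta^{2L+1})$, for any PE.*

### 3.3. Approximate stationarity

The gradient of $J$ in $W_e$ is $MW_eC_q-W_r$. We measure it against the Hessian seminorm $\|W\|_X^2=\mathrm{Tr}(W^\top MWC_q)$. Write $\mathcal E(X)=\|W_e\|_X^2=\sum_ie_i^\top\Lambda e_i$ for the energy of the scores.

**Definition 3.7** (Relative residual). *A head is $\epsilon$-stationary at $X$ if*

$$
\big|\mathrm{Tr}\big(W^\top(MW_eC_q-W_r)\big)\big|\le\epsilon\,\|W_e\|_X\|W\|_X\quad\text{for all }W, \tag{3.1}
$$

*and the same holds with $(W_e,C_q)$ and $(W_r,C_k)$ exchanged.*

Suppose that $X_0$ contains three disjoint, identical groups of columns. Apply the same edit to these groups one after another, obtaining $X_1,X_2,X_3$. We call these four inputs a *progression*. The groups may have any size, and the other columns are arbitrary.

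**Theorem 3.8.** *If a head is $\epsilon$-stationary at the four inputs of a progression, then*

$$
\sum_{i\ \mathrm{unedited}}\big\|\Lambda^{1/2}\big(e_i(X_3)-e_i(X_0)\big)\big\|^2\le27\,\epsilon^{2/3}\sum_{t=0}^3\mathcal E(X_t). \tag{3.2}
$$

*The analogous bound holds for the scores $r_i$. For every $\epsilon\in(0,1)$ there is an example in which the left side is at least $\frac1{16}\epsilon^{2/3}\sum_t\mathcal E(X_t)>0$.*

The relative effect of the edit on the other nodes is therefore $O(\epsilon^{1/3})$. The constant is independent of all dimensions, weights and condition numbers.

## 4. Examples

**Width requirements.** Table 1 applies the results to binary features. OR, majority and parity have $D=N$. Neighbor sums are the aggregation step of the 1-dimensional Weisfeiler-Lehman test. On a graph without isolated nodes, they force a tree to read every bit, since an unread bit changes the sum at a neighbor. The last row uses one token for each of the $N=\binom n2$ vertex pairs. Rivest and Vuillemin (1976) proved that every nonconstant monotone property of $n$-vertex graphs has $D=\Omega(n^2)$.

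Table 1. Least total width for $N\ge3$. Every node must produce its answer.

| Task | PE | $J\equiv0$ | Stationary |
|---|---|---|---|
| OR, majority, parity | no | 1 | impossible |
| OR, majority, parity | yes | 1 | $\lceil N/2\rceil$ |
| Neighbor sums, no isolated nodes | yes | 1 | $\lceil N/2\rceil$ |
| Nonconstant monotone graph property | yes | 1 | $\Theta(N)$ |

**Two nodes.** The number three in Theorem 3.1 is optimal. Take $N=2$, $z_i\in\{0,1\}$, $s=N_s=p=1$ and $W_e=W_r=\Lambda=1$. With $t=z_1+z_2-1$, set

$$
\phi_q(z)=\phi_k(z)=\Big(\tfrac12+\tfrac{\sqrt3}{2}\big(z-\tfrac12\big)\Big)^{1/2},\qquad f_X=1-\sqrt3\,t .
$$

Then $MC_q=(1-\sqrt3t)^2(1+\sqrt3t/2)=1$ for $t=-1,0,1$. The head is stationary, and each node learns the other's bit.

**Other virtual nodes.** The obstruction depends on the form of (2.1). Suppose that we replace $f_X$ by $f_X/\|f_X\|$, and take $N_s=p=1$, $\phi_q=\phi_k=W_e=W_r=1$ and $\Lambda=I/N$. Then (2.2) always holds. With $f_X=[1;\sum_j\xi(z_j)]$ before normalization, every node recovers the sum. This variant is stationary and, by Lemma A.1, universal, although its attention kernel is constant.

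The position of $f_X$ also matters. Chen et al. (2023) use $e_i=W_e^\top f(X)\phi_q(x_i)$ instead. For $z_i=\pm1$ with mean $\bar z$, take $\phi_q=\phi_k=(1,z_i)^\top/\sqrt2$, the pooled row $f(X)=\sqrt2(-2\bar z,1)$, $W_e=W_r=1$ and $\Lambda=1/N$. The KKT conditions reduce to the identity $\sum_i(z_i-2\bar z)^2=N$, and every node learns $\bar z$.

## 5. Related Work

**Primal and dual representations.** Chen et al. (2023) and He et al. (2025) prove that KKT points have zero objective, and use this to justify the penalty $J^2$. Theorems 3.1 and 3.2 show how far apart the two conditions are. Sarıtaş and Yıldız (2025) question a related kernel PCA interpretation of attention on empirical grounds. We know of no earlier analysis of the KKT conditions imposed across inputs with shared weights.

**Virtual nodes.** Cai et al. (2023) relate virtual nodes to graph Transformers, and Alberti et al. (2023) prove that one global sum suffices for universality. Shirzad and Sutherland (2026) observe that on a single fixed input a shared memory is constant, so reading it is a node-wise operation. In Theorem 3.1 the input varies, and constancy is forced by stationarity. The head behind Theorem 3.2 uses inversion about the mean, familiar from Grover (1996).

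**Transformers and decision trees.** Parallel decision trees go back to Valiant (1975). Hahn (2020) obtains lower bounds for hard attention by fixing inputs layer by layer, and our induction follows this pattern. Barceló et al. (2025) characterize the number of chain-of-thought steps of a one-layer hard-attention decoder by decision tree rank. In those models, a head selects a token by definition. A Primphormer head sums over all nodes, and selection arises from its optimality conditions.

## 6. Conclusion

A Primphormer that satisfies its KKT conditions on a product domain is a parallel decision tree with $s+1$ queries per head. A narrow Primphormer that performs global aggregation on such a domain must therefore violate these conditions on some inputs, even when its training penalty is zero.

Our results concern node-level outputs and independently varying features. They do not restrict a final pooling layer, nor stationarity on a training set without product structure. Theorem 3.8 treats one head, and a quantitative version of Theorem 3.4 for deep networks remains open.

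# Appendix

## A. Proofs of theoretical results

### A.1. Proof details of Lemma 2.2

By symmetry, assume $\mathbf 1^\top W_e\ne0$. Put $b=\sum_jb_j(z_j)$. Both $b$ and $C_q$ are additive functions of $z$.

**Step 1: an inverse Gram matrix is additive.** By (2.2), $W_e$ and $W_r$ have the same rank $\rho\ge1$. Factor $W_e=UR$, where the $\rho$ columns of $U$ form a basis of the range of $W_e$ with $\mathbf 1^\top U=(1,0,\dots,0)$. Define

$$
G=\Lambda^{1/2}f_XU=\Lambda^{1/2}FU+[b,0,\dots,0],\qquad A=RC_qR^\top .
$$

The matrix $W_r=f_X^\top\Lambda^{1/2}G\,RC_q$ has rank $\rho$, so both $G$ and $RC_q$ have rank $\rho$. Hence $G^\top G$ is invertible. So is $A$, because $C_q\succeq0$ and therefore $A\xi=0$ implies $C_qR^\top\xi=0$.

The constant matrix $\Gamma=U^\top W_rR^\top=G^\top GA$ is thus invertible, and

$$
(G^\top G)^{-1}=A\Gamma^{-1}\quad\text{is additive.} \tag{A1}
$$

The last $\rho-1$ columns of $G$ are constant and independent. After a change of basis among the last $\rho-1$ columns of $U$, they form a matrix $Q$ with orthonormal columns. Write the first column of $G$ as $Qy+v$ with $Q^\top v=0$. Then $y$ and $v$ are additive, and $v$ never vanishes. If $\rho=1$, the terms involving $y$ are absent. With $\alpha=\|v\|^{-2}$,

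$$
G^\top G=\begin{pmatrix}\|y\|^2+\|v\|^2&y^\top\\y&I\end{pmatrix},\qquad
(G^\top G)^{-1}=\begin{pmatrix}\alpha&-\alpha y^\top\\-\alpha y&I+\alpha yy^\top\end{pmatrix}.
$$

By (A1), the functions $\alpha$, $\alpha y$ and $\alpha\|y\|^2$ are additive.

**Step 2: the increments of $y$ are orthogonal.** Fix $i\ne j$, choose two values for each of $z_i,z_j$, and fix the other coordinates. Label the four corners $00,01,10,11$, and let $\Delta_i,\Delta_j$ be the difference operators. Let $\bar y$ be the average of $y$ over the corners.

The function $\alpha\|y-\bar y\|^2$ is additive, so its sums over the two diagonals agree:

$$
(\alpha_{00}+\alpha_{11})\|\Delta_iy+\Delta_jy\|^2=(\alpha_{01}+\alpha_{10})\|\Delta_iy-\Delta_jy\|^2 .
$$

The two prefactors are equal and positive. Hence $\langle\Delta_iy,\Delta_jy\rangle=0$.

**Step 3: $\alpha$ depends on at most two coordinates.** Otherwise, there are changes in three different coordinates that increase $\alpha$ from a value $\alpha_0>0$ by $a_1,a_2,a_3>0$. The corresponding third mixed difference of $1/\alpha$ is

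$$
\int_0^\infty e^{-t\alpha_0}\prod_{k=1}^3\big(e^{-ta_k}-1\big)\,dt<0 .
$$

But $1/\alpha=\|v\|^2$ is a sum of functions of at most two coordinates each, so this difference is zero, a contradiction.

**Step 4: conclusion.** By Step 3, there is at most one pair $\{i,j\}$ such that $\alpha$ depends on both coordinates. For every other pair,

$$
2\langle\Delta_iv,\Delta_jv\rangle=\Delta_i\Delta_j(1/\alpha)=0 .
$$

Since $\Delta_ib=Q\Delta_iy+\Delta_iv$, Step 2 now gives $\langle\Delta_ib,\Delta_jb\rangle=0$. The chosen values were arbitrary, so $V_i\perp V_j$. After removing one member of the exceptional pair, if there is one, at most $s$ nonzero spaces remain. ∎

### A.2. Proof details of Theorem 3.4(1) and Theorem 3.1

We build the tree round by round. The inputs consistent with a sequence of answers form a box, in which the coordinates already read are singletons. We maintain the following invariant: *after $l$ rounds, on the current box, the embedding of node $i$ after layer $l$ depends only on $z_i$.* It holds for $l=0$.

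Given the invariant, Lemma 2.2 applies on the current box to each active head of layer $l+1$. For each such head, read the coordinates $j$ with $V_j\neq0$. This takes at most $c_{l+1}$ queries. On each resulting box, $f_XW_e$ and $f_XW_r$ are constant for every head. The layer therefore applies one fixed map to every column, which preserves the invariant. At $l=L$, the invariant is Theorem 3.4(1).

For Theorem 3.1, we show by induction along each branch that the three nodes are never read, and that their embeddings are the same function of their respective features. This holds initially. If it holds before a layer, then for each active head the three spaces $V_j$ coincide. At least one of the three pairs is not exceptional, so the common space is zero and none of the three nodes is read. The layer then applies the same map to all three, which completes the induction.

Changing one of the three features thus changes neither the answers nor the output at another node. On $\mathcal X^N$ without PE, this applies to every node. Nothing is read, and the network is a composition of shared node-wise maps. ∎

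### A.3. Proof details of Theorem 3.2

We use the following result in the form given by its continuous proof.

**Lemma A.1** (Alberti et al., 2023). *Let $\mathcal X$ be a compact subset of a Euclidean space, $g$ a continuous permutation-equivariant map on $\mathcal X^N$, and $\epsilon>0$. There are polynomial maps $\xi,\psi$ such that $\|g_i(z)-\psi(z_i,\sum_j\xi(z_j))\|_\infty<\epsilon$ for all $z$ and $i$.*

**A reflection head.** Suppose that $x_i$ contains coordinates $(1,u_i,v_i)$ with $u_i^2+v_i^2=1$, and let $\bar u$ be the mean of the $u_i$. Take $s=1$, $N_s=2$, $\Lambda=8/N$, $F=(0,1)$ and $Bx_i=-2u_i/N$. Set

$$
\phi_q(x_i)=\tfrac1{\sqrt2}(1,u_i,v_i)^\top,\qquad \phi_k(x_i)=\tfrac1{\sqrt2}(1,v_i,u_i)^\top,
$$

$$
W_e=\sqrt2\begin{pmatrix}1&-1&0\\0&1&0\end{pmatrix},\qquad W_r=\sqrt2\begin{pmatrix}0&-1&0\\0&1&0\end{pmatrix}.
$$

Then $e_i=u_i-2\bar u$, $r_i=v_i$ and $\mathrm{Tr}(W_e^\top W_r)=4$. Since $\sum_i(u_i-2\bar u)^2=\sum_iu_i^2$, we obtain $J=\frac4N\cdot N-4=0$. If $W_c$ writes $e_i$ into an unused coordinate, every node recovers $\bar u=(u_i-e_i)/2$.

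**Part 2.** Take $u_i=2^{-i}z_i$, so that $\bar u$ determines $z$. For a symmetric function, take $u_i=z_i$. ReLU networks interpolate any function on a finite set, so the initial embedding and the final FFN can be realized exactly.

**Part 1.** Take $\xi,\psi$ from Lemma A.1, rescaled so that each component $\xi_k$ takes values in $[-1,1]$ on $\mathcal X$. The initial embedding stores $1$, $z_i$ and, for each $k$, a nonvanishing ReLU approximation of $\big(\xi_k(z_i),\sqrt{1-\xi_k(z_i)^2}\big)$.

The first layer normalizes each pair exactly. For each $k$, it uses a head with $s=N_s=p=2$, $B=0$, $F=W_e=W_r=I$ and $\Lambda=2I/N$, whose two feature maps both normalize that pair. Its scores are the required unit vectors, and $J=1+1-2=0$. The scores are written into unused coordinates, and the FFN is the identity.

The second layer applies a reflection head to each normalized pair. Every node then knows $\sum_j\xi(z_j)$ up to an arbitrarily small uniform error. The last FFN approximates $\psi$ on a compact set, and uniform continuity completes the proof. ∎

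### A.4. Proof details of Theorem 3.4(2)

We first construct a head that uses the exceptional pair to transmit $s+1$ bits.

**Lemma A.2.** *Let $N\ge3$, and let $j_1,\dots,j_{s+1}$ be nodes with $j_1\ne j_2$. There are unit vectors $\phi_i\in\mathbb R^2$ and vectors $m_i\in\mathbb R^s$, depending on $t\in\{\pm1\}^{s+1}$, such that:*

1. *$(\phi_i,m_i)$ depends only on the signs $t_k$ with $j_k=i$;*
2. *the first coordinate $a_i$ of $\phi_i$ is nonzero;*
3. *$f=\sum_im_i$ determines $t$;*
4. *$\|f\|^2\sum_ia_i\phi_i^\top=(1,0)$.*

*Proof.* Let $\delta\in[\frac12,\frac9{10}]$, let $\gamma,\eta\ge0$ be small, and put $\delta_1=\delta$ and $\delta_2=\delta-\gamma$. For $k=1,2$, set

$$
\phi_{j_k}=\Big(\sqrt{(1+\delta_kt_k)/2},\ (-1)^k\sqrt{(1-\delta_kt_k)/2}\Big)^\top .
$$

Every other node uses $\phi_i=(\sin\theta,-\cos\theta)^\top$, where $\theta\in[0,\pi/4]$ solves

$$
(N-2)\sin2\theta=\sqrt{1-\delta_2^2}-\sqrt{1-\delta_1^2}.
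$$

This choice cancels the second coordinate of $\sum_ia_i\phi_i^\top$. The sum equals $(\alpha,0)$, where

$$
\alpha(t_1,t_2)=1+(N-2)\sin^2\theta+(\delta_1t_1+\delta_2t_2)/2 .
$$

Define

$$
\nu_{t_1t_2}=\sqrt{1/\alpha(t_1,t_2)-\eta},\qquad H=\nu_{--}-\nu_{++}-\nu_{+-}-\nu_{-+}.
$$

The function $H$ is continuous in $(\delta,\gamma,\eta)$. At $\gamma=\eta=0$, it equals $(1-\delta)^{-1/2}-(1+\delta)^{-1/2}-2$, which is negative at $\delta=\frac12$ and positive at $\delta=\frac9{10}$. Fix $\gamma,\eta>0$ so small that these signs persist, taking $\eta=0$ instead if $s=1$. Then choose $\delta$ with $H=0$. Since $\gamma>0$, we have $\theta>0$, which gives property 2.

Let $\mu=-\nu$ at $(+,+)$ and $\mu=\nu$ at the other three points. The equation $H=0$ says that $\mu=\mu_1(t_1)+\mu_2(t_2)$ for some functions $\mu_1,\mu_2$. Since $\delta_1>\delta_2>0$, the four values of $\alpha$ are distinct, so $\mu$ determines $(t_1,t_2)$.

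Start from $m_i=0$. For $k=1,2$, add $\mu_k(t_k)$ to the first coordinate of $m_{j_k}$. For $k\ge3$, add $t_k\sqrt{\eta/(s-1)}$ to coordinate $k-1$ of $m_{j_k}$. Properties 1 and 3 follow, and $\|f\|^2=\mu^2+\eta=1/\alpha$ gives property 4. ∎

Now fix a tree. Before layer $l$, node $i$ stores the state $(i,z_i,\tau)$, where $\tau$ is the sequence of answers in the first $l-1$ rounds.

For each $\tau$, divide the next queries among the heads, giving at most $s+1$ to a head of width $s$. Pad each list to length $s+1$ with dummy entries so that its first two nodes differ. Put $t_k=2z_{j_k}-1$ for a real query and $t_k=1$ for a dummy entry. By property 1, the vectors $(\phi_i,m_i)$ of each head are functions of the state of node $i$, so we can store them in its embedding.

Each head has $N_s=1$, $p=2$, $F=0$, $\Lambda=I$ and $W_e=W_r=(1,0)$. The matrix $B$ extracts $m_i$, and both feature maps extract $\phi_i$. None of these parameters depends on $\tau$. Property 4 is exactly (2.2).

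The head writes $e_i=a_if$ into unused coordinates. By properties 2 and 3, the resulting vector at node $i$ determines all the answers of the round. It therefore determines the next embedding or, after the last round, $g_i(z)$. Only finitely many such vectors occur, so a ReLU network implements the update exactly. ∎

### A.5. Proof details of Corollary 3.5 and Theorem 3.6

**Corollary 3.5.** Since $s+1\le2s$, a network of total width $w$ gives a tree with at most $2w$ queries. On the box at any leaf, rounding the outputs at nodes 1 and 2 shows that $\chi$ is a function of $z_1$ alone and also of $z_2$ alone. Hence $\chi$ is constant there, and $D(\chi)\le2w$.

For the upper bounds, apply Theorem 3.4(2) with one head of width one in each layer. Then $D(\chi)$ layers simulate an optimal tree, and $\lceil N/2\rceil$ layers read every bit. ∎

**Theorem 3.6.** A ball of radius $2L$ contains at most $\Delta^{2L+1}$ nodes. Greedy selection gives a set $S$ with pairwise distances greater than $2L$ and $|S|\ge N/\Delta^{2L+1}>1$. Fix the features outside $S$ to zero.

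Repeat the construction of Section A.2 with the following invariant: after $l$ rounds, on the current box, the embeddings of node $i$ up to layer $l$ depend only on features within distance $l$ of $i$. Such a ball contains at most one node of $S$, so Lemma 2.2 applies. After the queries, the scores of each node are fixed functions of its own embedding. Message passing increases the radius by at most one, so the invariant is preserved.

Follow the branch of the all-zero input. If some $j\in S$ is unread, setting $z_j=1$ leads to the same leaf. It then leaves the output at every other node of $S$ unchanged, although the OR changes. Hence all of $S$ is read, and $2w\ge|S|$. ∎

### A.6. Proof details of Theorem 3.8

**Lemma A.3.** *Let $c$ be a nonnegative affine function on $[0,3]$, let $v(t)=v_0+t\dot v$ be vector-valued, and put $p(t)=c(t)\|v(t)\|^2$. Let $P=\max p$ and $\omega=\max p-\min p$, both taken over $\{0,1,2,3\}$. Then*

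$$
\max\{c(0),c(3)\}\,\|\dot v\|^2\le3\,\omega^{2/3}P^{1/3}.
$$

*Proof.* The case $c\equiv0$ is trivial. Otherwise, after reflecting $t$ if necessary and rescaling $c$ and $v$, we may assume $c(t)=1-\delta t$ with $0\le\delta\le\frac13$. Put $a=\|\dot v\|^2$ and $q(t)=\|v(t)\|^2$. The third, second and first differences of $p$ give

$$
\begin{aligned}
6\delta a&=p(0)-3p(1)+3p(2)-p(3)\le4\omega,\\
2a-2\delta\,(q(2)-q(1))&=p(0)-2p(1)+p(2)\le2\omega,\\
c(1)(q(2)-q(1))-\delta q(2)&=p(2)-p(1)\le\omega .
\end{aligned}
$$

We have $c(1)\ge\frac23$ and $q(2)=p(2)/c(2)\le3P$. The last line therefore yields $q(2)-q(1)\le\frac32(\omega+3\delta P)$. The second line then gives

$$
a\le\tfrac32\omega+\tfrac92\delta^2P .
$$

If $a\le3\omega$, the claim follows from $\omega\le P$. Otherwise $a\le9\delta^2P$, and the first line gives $a^3\le9(\delta a)^2P\le4\omega^2P$. ∎

**Upper bound.** Along a progression, $G_t=\Lambda^{1/2}f_{X_t}W_e$ and $C_t=C_q(X_t)$ are affine in $t$. Two positive semidefinite matrices can be simultaneously diagonalized by congruence. Applying this to $C_0$ and $C_3$, we write

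$$
C_t=T\,\mathrm{diag}(c_k(t))\,T^\top,
$$

where $T$ is invertible and each $c_k$ is affine and nonnegative on $[0,3]$. Let $v_k(t)$ be column $k$ of $G_tT$, and put $p_k(t)=c_k(t)\|v_k(t)\|^2$. Then $\mathcal E(X_t)=\sum_kp_k(t)$.

Test (3.1) with $W=W_eT\,\mathrm{diag}(\sigma)\,T^{-1}$, where $\sigma_k=\pm1$. For this choice,

$$
\|W\|_{X_t}^2=\mathcal E(X_t),\qquad \mathrm{Tr}(W^\top MW_eC_t)=\sum_k\sigma_kp_k(t),\qquad \mathrm{Tr}(W^\top W_r)=\sum_k\sigma_k\pi_k,
$$

where the numbers $\pi_k$ depend on neither $t$ nor $\sigma$. Choosing the signs separately for each $t$ gives

$$
\sum_k|p_k(t)-\pi_k|\le\epsilon\,\mathcal E(X_t).
$$

Put $E=\sum_t\mathcal E(X_t)$, and define $\omega_k,P_k$ as in Lemma A.3. Then $\sum_k\omega_k\le\epsilon E$ and $\sum_kP_k\le E$. By Lemma A.3 and Hölder's inequality, the left side of (3.2) is at most

$$
\mathrm{Tr}\big((G_3-G_0)C_0(G_3-G_0)^\top\big)=9\sum_kc_k(0)\|\dot v_k\|^2\le27\sum_k\omega_k^{2/3}P_k^{1/3}\le27\epsilon^{2/3}E .
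$$

The argument for the scores $r_i$ is the same.

**Sharpness.** Let $\delta=\epsilon^{1/3}$ and $a_\pm=\sqrt{(1\pm\delta)/2}$. Use six nodes with unit embeddings in $\mathbb R^2$, so that we may take $\phi_q(x)=\phi_k(x)=x$. Three nodes are edited in turn from $(a_-,a_+)$ to $(a_+,a_-)$, and the other three remain at $(a_+,-a_-)$. Then $C_t$ is diagonal, with first entry $3(1+\tau)$, where $\tau=\delta t/3$.

Take $s=2$, $N_s=1$, $\Lambda=I$, $W_e=W_r=(1,0)$ and

$$
f_{X_t}=\tfrac1{\sqrt3}\big(1-\tfrac\tau2,\ \tfrac{\sqrt3}{2}\tau\big)^\top .
$$

Suitable $F$ and $B$ exist because the first coordinate of $X_t\mathbf 1$ is a nonconstant affine function of $t$. Now $M=(1-\tau+\tau^2)/3$, so

$$
MW_eC_t-W_r=(\tau^3,0),\qquad \mathcal E(X_t)=1+\tau^3\in[1,2].
$$

For $W=(W_1,W_2)$, we have $\|W\|_{X_t}\ge|W_1|$. Since $\tau^3\le\epsilon$, the head is $\epsilon$-stationary at all four inputs. The left side of (3.2) equals $3a_+^2\cdot\delta^2/3\ge\epsilon^{2/3}/2$, while $\sum_t\mathcal E(X_t)\le8$. ∎
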